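# No Shortcuts for Robust Learning to Optimize: A Tight Speed Limit for Coordinate-Wise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to optimize (L2O) seeks models that are much faster than classical algorithms in distribution (InD) and still reliable out of distribution (OOD). The standard architecture runs one shared network on every coordinate. We prove that this architecture cannot meet both goals, and we determine the order of the trade-off. Suppose a continuous coordinate-wise model uses $K$ gradients and guarantees error $\rho L\|x_0-x^*\|^2/2$ on smooth convex problems of all dimensions, with or without an $\ell_1$ term. Then on **every** instance, including its training instances, its output moves and lowers the objective by at most $O(1+\sqrt\rho K)$ times as much as FISTA does. An $O(1/K^2)$ guarantee therefore allows only a constant-factor gain in these quantities, whatever the network size, memory or training procedure. On LASSO instances, the limit persists for nondegenerate models that need only be robust on other LASSO instances. A guarded model, robust for all network weights, attains the limit up to a universal constant. One global scalar removes the limit.

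## 1. Introduction

L2O trains an iterative solver on a family of problems. Since Andrychowicz et al. [1], a common design has been coordinate-wise: a small recurrent network reads the history of one coordinate and updates that coordinate. The weights are shared, so one trained model applies in every dimension. Math-L2O of Liu et al. [13] and GO-Math-L2O of Song et al. [18] both build on this design.

Neither model comes with a worst-case rate. Liu et al. avoid imposing one because they want to leave the model free to find shortcuts on particular problem types. Song et al. bound OOD deterioration by aligning an OOD trajectory with an InD trajectory, and conclude that the variable should be removed from the input features. Their analysis assumes that the trained model is gradient descent in distribution. This leaves open whether a model of this kind can be robust while being much faster in distribution.

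Other works enforce guarantees by construction. Heaton et al. [11] fall back on a classical method when a test fails. Banert et al. [2] bound learned deviations from a convergent method. Martin et al. [14] parametrize linearly convergent algorithms, and Ranjan et al. [17] learn step sizes that interpolate between empirical and worst-case design. Grimmer et al. [8] keep the minimax rate while adapting to the instance, using function values and inner products. These results do not limit what a robust coordinate-wise network can learn. Classical lower bounds [5, 16] do not either: they provide one hard instance, which need not belong to the training family.

We prove a limit that holds instance by instance. Our contributions are the following.

1. We turn InD speed into OOD error. From any run of a continuous model in dimension $n$, we construct a problem of dimension $O(Kn)$ on which the model's error grows quadratically with the shortcut taken in that run (Theorem 1).
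2. We deduce that a model with guarantee $\rho$ gains at most a factor $O(1+\sqrt\rho K)$ over FISTA in displacement and in objective decrease (Corollary 1). This holds with or without variable features. Theorem 2 treats discontinuous features, robustness on LASSO alone, and normalization by the initial gradient.
3. We give a guarded model that attains the limit (Theorem 3). For separable instances, it determines the reach of robust coordinate-wise models up to a universal factor (Corollary 2).
4. We find the cost of robustness on isotropic quadratics of curvature $L/\kappa$, which an unconstrained model solves in one step. Guarantees of order $K^{-2}$, $K^{-1}$ and $1$ cost $\Theta(\kappa^{1/2})$, $\Theta(\kappa^{2/5})$ and $\Theta(\kappa^{1/3})$ steps, respectively (Corollary 3).

The proofs use performance estimation and interpolation [4, 6, 19], and doubly hyperdominant matrices [21]. The closest technique is that of Grimmer, Jo and Park [7], who factor such matrices to prove that the optimal fixed-step method is unique. We use the same factorization against nonlinear models with arbitrary $\rho$. Grimmer and Wang [9] also derive consequences of a worst-case guarantee, in their case primal-dual certificates. Our separation argument for Theorem 2 follows the idea of the lossless S-procedure [15]; see also [12].

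Sec. 2 fixes the setting, and Sec. 3 introduces virtual trajectories. Sec. 4 states the speed limit, Sec. 5 attains it, and Sec. 6 concludes. Proofs are in the Supplementary Material.

*Notations:* Norms are Euclidean. The number of gradient evaluations is $K\ge1$, and $J=K+1$. Matrices of size $J\times J$ are indexed by $0,\dots,K$, with $\langle M,Z\rangle=\sum_{ij}M_{ij}Z_{ij}$. The basis vectors of $\mathbb R^J$ are $\mathbf e_m$, and $\mathbf 1$ is an all-ones vector.

## 2. Definitions

### 2.1. Optimizee

Fix $L>0$ and $\nu\ge0$. An *instance* is a starting point $x_0\in\mathbb R^n$ together with an objective
$$F=f+r,\qquad r(x)=\nu\|x\|_1,$$
where $f$ is convex with $L$-Lipschitz gradient. It is a *LASSO instance* if $f$ is a least-squares loss, up to an additive constant.

We measure an instance by one proximal step of length $T=J^2/L$:
$$p=\arg\min_x\Big\{F(x)+\frac{\|x-x_0\|^2}{2T}\Big\},\qquad \delta=\|p-x_0\|.$$
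We write $x_k^{\rm F}$ for the output of $k$ steps of FISTA [3] with step size $1/L$. The results below imply that $\delta$ is within constant factors of $\|x_K^{\rm F}-x_0\|$.

### 2.2. Optimizer

Split the coordinates into blocks of size $\ell$; all dimensions are multiples of $\ell$. A *model* is a list of maps $d_1,\dots,d_K$, shared by all blocks. It generates
$$x_k^{[i]}=d_k\big(x_0^{[i]},g_0^{[i]},\dots,g_{k-1}^{[i]}\big),\qquad g_k=\nabla f(x_k),\tag{1}$$
where $[i]$ selects block $i$. The points $x_0,\dots,x_{K-1}$ are queries and $x_K$ is the output. The maps may depend on $K$, $L$ and $\nu$. A model is *continuous* if all its maps are.

The case $\ell=1$ is the coordinate-wise architecture. It includes FISTA, Adam with a positive denominator offset, and recurrent networks with a fixed initial state that produce diagonal step sizes, momenta and proximal steps. Larger $\ell$ permits arbitrary communication inside a block, such as per-tensor statistics.

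### 2.3. InD and OOD Problems

A model is *$\rho$-robust in dimension $N$* if every instance in $\mathbb R^N$ and each of its minimizers $x^*$ satisfy
$$F(x_K)-F(x^*)\le\frac{\rho L}{2}\|x_0-x^*\|^2.\tag{2}$$
Only the output is constrained, so the model may query anywhere. Robustness in dimension $N$ implies robustness in smaller dimensions: append blocks that start at zero and on which $f$ does not depend.

Proximal gradient descent has $\rho=1/K$, and FISTA has $\rho=4/J^2$. We put
$$\Gamma=\sqrt\rho\,J,$$
so an accelerated guarantee means $\Gamma=O(1)$.

The *InD problem* is any fixed instance, and the model may be designed with full knowledge of it. An *OOD problem* is any instance on which (2) is required.

## 3. Virtual Trajectories and Branches

Like [18], we relate OOD runs to an InD run. Here the OOD run is assembled from modified copies of the InD run. In this section and in Lemma 3 we take $L=1$, which amounts to dividing $F$ by $L$ and rescaling the model's inputs.

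### 3.1. Virtual Trajectory

A *virtual trajectory* consists of a start $x_0$, arbitrary vectors $g_0,\dots,g_K$, and a pair $(x^*,g^*)$ with $-g^*\in\partial r(x^*)$. Its iterates are obtained by feeding these vectors to the maps in (1). The vectors need not be gradients of any function. Define
$$u_k=g_k-g^*,\quad y_k=x_k-x^*-u_k,\quad Z_{ij}=\langle u_i,y_j\rangle,\quad R=\|x_0-x^*\|.\tag{3}$$
Because blocks do not communicate, concatenating virtual trajectories gives another one. Both $Z$ and $R^2$ add under concatenation.

Let $\mathcal I=\{*,0,\dots,K\}$. A *circulation* is a family $\lambda_{ij}\ge0$, indexed by distinct $i,j\in\mathcal I$, with equal inflow and outflow at every node. Define the $J\times J$ matrix $M(\lambda)$ by
$$M_{ii}=\sum_{j\in\mathcal I\setminus\{i\}}\lambda_{ij},\qquad M_{ij}=-\lambda_{ij}\quad(i\ne j).$$
Its row sums are $\lambda_{i*}$ and its column sums are $\lambda_{*j}$. These matrices are exactly the *doubly hyperdominant* ones, meaning that their off-diagonal entries are nonpositive and their row and column sums are nonnegative. With $v_*=0$, conservation of flow gives
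$$v^\top M(\lambda)v=\tfrac12\sum_{i\ne j}\lambda_{ij}(v_i-v_j)^2\ge\tfrac12\lambda_{*K}v_K^2.\tag{4}$$

**Lemma 1.**

*(a) Let $\Delta\ge0$. Suppose a virtual trajectory satisfies $\langle M(\lambda),Z\rangle\ge\lambda_{*K}\Delta$ for all circulations. Then it is the model's run on an instance with minimizer $x^*$ and $F(x_K)-F(x^*)\ge\Delta$.*

*(b) For a true run, let $Z^\circ$ be the matrix in (3) with $(x^*,g^*)$ replaced by $(p,\nabla f(p))$. Then $\langle M,Z^\circ\rangle\ge0$ for every doubly hyperdominant $M$.*

*Proof.* See Sec. 7.1.

### 3.2. Branches

We factor a matrix $M$ by eliminating its indices from last to first. Set $M^{(K)}=M$ and $\Lambda_m=M^{(m)}_{mm}$. If $\Lambda_m>0$, let the row vectors $A_m$ and $B_m$ be column $m$ and row $m$ of $M^{(m)}$, divided by $\Lambda_m$. If that row and column both vanish, let $A_m=B_m=\mathbf e_m^\top$. Continue with
$$M^{(m-1)}=M^{(m)}-\Lambda_mA_m^\top B_m.$$
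We call $M$ *factorable* if one of these two cases occurs at every step. Then $M=A^\top\Lambda B$, where $A,B$ are unit lower triangular and $\Lambda$ is diagonal and nonnegative. The next lemma is a form of [7, Proposition 2.3].

**Lemma 2.** *A doubly hyperdominant $M$ is factorable, and every $M^{(m)}$ is doubly hyperdominant. In each row of $A$ and $B$, the off-diagonal entries are nonpositive with sum at least $-1$. The factors of $M(\lambda)$ are continuous on strictly positive circulations.*

*Proof.* See Sec. 7.2.

Given a factorable $M$ and a virtual trajectory, let $(Au)_m=\sum_iA_{mi}u_i$, define $(By)_m$ likewise, and put
$$\gamma_m=\sqrt{\Lambda_m}(Au)_m,\qquad\eta_m=\sqrt{\Lambda_m}(By)_m,$$
$$E_m=\|\gamma_m\|^2+\|\eta_m\|^2,\qquad P_j=\sum_{m\le j}\langle\gamma_m,\eta_m\rangle=\langle M^{(j)},Z\rangle,$$
with $P_{-1}=0$.

*Branch $j$* of the trajectory keeps $x_0$, $x^*$, $g^*$ and $u_0,\dots,u_{j-1}$. It then uses
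$$u'_j=u_j+\tfrac12\big((By)_j-(Au)_j\big),\qquad u'_m=-\sum_{i<m}A_{mi}u'_i\quad(m>j).\tag{5}$$
The iterates $x_0,\dots,x_j$ are unchanged. Hence $\gamma'_j=\eta'_j=(\gamma_j+\eta_j)/2$, while $\gamma'_m=0$ for $m>j$. The matrix $Z^j$ of the branch therefore satisfies
$$\langle M,Z^j\rangle=P_{j-1}+\tfrac14\|\gamma_j+\eta_j\|^2=\tfrac12(P_{j-1}+P_j)+\tfrac14E_j.\tag{6}$$
The right side does not depend on how the model reacts after step $j$. This is what allows us to handle arbitrary networks.

## 4. Instance-Wise Robustness Analysis

### 4.1. The Continuous Case

Fix an InD problem in $\mathbb R^n$ with output $x_K$, and let $q=(x_0-p)/T$. We use two base trajectories.

- The *InD base* uses the true gradients, with $x^*=p$ and $g^*=\nabla f(p)-q$. Optimality of $p$ gives $-g^*\in\partial r(p)$.
- The *idle base* has two blocks. Let $s=\sqrt8\,\delta$ and let $e\in\mathbb R^\ell$ be a unit vector. Take $x_0=(s\mathbf1,s\mathbf1)$, $x^*=(s\mathbf1+se,\,s\mathbf1-se)$ and $g_k=g^*=-\nu\mathbf1$. Since $x^*\ge0$, we again have $-g^*\in\partial r(x^*)$.

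Let $\mathcal V(M)$ be the concatenation of all $J$ branches of both bases. It has dimension $J(n+2\ell)$ and $R^2=17J\delta^2$.

**Lemma 3.** *Let $M$ be factorable and $w\ge0$. Assume that $v^\top Mv\ge\frac w2v_K^2$ for all $v$, and that $\langle M^{(j)},Z^\circ\rangle\ge0$ for all $j$. Then the matrix $Z$ of $\mathcal V(M)$ satisfies*
$$\langle M,Z\rangle\ge\frac{w\,\|x_K-p\|^2}{32J}.$$

*Proof.* See Sec. 7.3.

Lemma 3 meets the inequalities of Lemma 1(a) one circulation at a time. Brouwer's theorem then yields one trajectory that meets all of them.

**Theorem 1.** *Take any continuous model and any instance in $\mathbb R^n$. There is an instance $(F',x_0')$ of dimension $J(n+2\ell)$, with a minimizer $x'^*$, on which the model's output $x_K'$ satisfies*
$$\|x'_0-x'^*\|^2=17J\delta^2,\qquad F'(x'_K)-F'(x'^*)\ge\frac{L\,\|x_K-p\|^2}{32J}.$$

*Proof.* See Sec. 7.4.

The initial distance in this OOD problem does not depend on the model. Its error grows with the shortcut $\|x_K-p\|$. To compare with FISTA, we use the following standard estimates.

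**Lemma 4.** *Let $1\le k\le K$, $\theta=(k+1)^2/(4J^2)$ and $\Phi=F(x_0)-F(p)-\delta^2/(2T)$. Then*
$$\|x_k^{\rm F}-x_0\|\ge\theta\delta/2,\qquad F(x_0)-F(x_k^{\rm F})\ge\theta\Phi.$$
*Also, $\|x_k^{\rm F}-x_0\|\le2\|x_0-x^*\|$ for every minimizer $x^*$.*

**Corollary 1 (Speed limit).** *Let a continuous model be $\rho$-robust in some dimension $N\ge J(n+2\ell)$. On every instance in $\mathbb R^n$,*
$$\|x_K-p\|\le17\,\Gamma\delta.\tag{7}$$
*Consequently, with $C_\Gamma=8(1+17\Gamma)$,*
$$\|x_K-x_0\|\le C_\Gamma\|x_K^{\rm F}-x_0\|,\qquad F(x_0)-F(x_K)\le C_\Gamma\big(F(x_0)-F(x_K^{\rm F})\big).\tag{8}$$

*Proof.* See Sec. 7.5 for Lemma 4 and Corollary 1.

Thus a model with an accelerated guarantee cannot solve an instance on which FISTA covers only a small fraction of the distance to the solution set. If the objective separates over blocks, the corollary applies to each block, and robustness in dimension $3J\ell$ suffices.

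*Example.* Consider unregularized logistic regression started at zero, with feature norms at most one and data separable with margin $\omega$. Take $L=1/4$, so $T=4J^2$. A point of norm $(\log T)/\omega$ has mean loss at most $1/T$. Comparing with it gives $\delta\le\sqrt2+(\log T)/\omega$. Since $f(x)\ge\frac12e^{-\|x\|}$, inequality (7) gives
$$f(x_K)\ge\tfrac12e^{-\sqrt2(1+17\Gamma)}\,T^{-(1+17\Gamma)/\omega}.$$
Models with $\Gamma=O(1)$ can therefore reduce this loss only polynomially in $K$, even when trained on this very dataset.

### 4.2. Three Further Cases

The experiments in [18] suggest three variations. Their network reads the endpoints of $\partial r$, which are discontinuous. Their LASSO model is tested on other LASSO problems. Their features are normalized by norms computed at $x_0$. We show that the limit survives each change.

Call a model *nondegenerate* if $x_0-x^*,\dots,x_K-x^*$ are linearly independent on at least one LASSO instance whose Hessian satisfies $0\prec H\prec LI$.

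**Theorem 2.**

*(a) Let a nondegenerate model, possibly discontinuous, be $\rho$-robust in all dimensions. Then (7) and (8) hold on every instance.*

*(b) Let a continuous nondegenerate model satisfy (2) on LASSO instances of all dimensions. Then (7) and (8) hold on every LASSO instance.*

*(c) Let $\nu=0$. Suppose an optimizer selects a continuous model by an arbitrary function of the full vectors $x_0$ and $\nabla f(x_0)$, and is $\rho$-robust in dimension $3Kn$. On the direct sum of $3K$ copies of any instance in $\mathbb R^n$, it satisfies $\|x_K-p\|\le(4+127\Gamma)\delta$.*

*Proof.* See Secs. 7.6 and 7.7.

## 5. Guarded L2O Model

Corollary 1 suggests limiting a learned displacement to a multiple of FISTA's displacement. Let $K\ge3$, $k=\lfloor K/3\rfloor$, $\Gamma\ge12$ and $\beta=\Gamma/24$. Given any $k$-step model, its *guarded model* does the following.

1. Run FISTA and the given model from $x_0$ for $k$ steps each, obtaining $x_k^{\rm F}$ and a proposal $\hat x$.
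2. Project each block $\hat x^{[i]}$ onto the ball with center $x_0^{[i]}$ and radius $\beta\|(x_k^{\rm F}-x_0)^{[i]}\|$. Call the result $\tilde x$.
3. Run $k$ steps of FISTA from $\tilde x$, and repeat the result until step $K$.

This is again a model of the form (1), and it is continuous whenever the given model is. For $\ell=1$, the projection is a clipping operation.

**Theorem 3.** *For every given model, the guarded model is $\rho$-robust in all dimensions and satisfies $F(x_K)\le F(\tilde x)$. If $F$ separates over blocks, the radius for block $i$ is at least $\Gamma\|(p-x_0)^{[i]}\|/1728$.*

*Proof.* See Sec. 7.8.

On a linear objective, a distant proposal in the descent direction achieves a decrease of at least $\Gamma\delta\|\nabla f\|/1728$. FISTA achieves at most $35\delta\|\nabla f\|$, by (7). The order of $C_\Gamma$ in (8) is therefore optimal. More generally, the two bounds identify the best value that a robust model can attain.

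**Corollary 2.** *Let $K\ge3$ and $\Gamma\ge12$. For any instance consisting of one block, put $V(t)=\min_{\|x-x_0\|\le t}F(x)$. Then*
$$V(18\,\Gamma\delta)\ \le\ \inf F(x_K)\ \le\ V(\Gamma\delta/1728),$$
*where the infimum is over continuous models that are $\rho$-robust in all dimensions. For a direct sum of blocks with distinct starting points, the same bounds hold summed over the blocks.*

**Corollary 3.** *Let $\nu=0$ and $\kappa\ge1$. Consider the family $f(x)=\frac{L}{2\kappa}\|x-z\|^2$, with arbitrary $z$ and $x_0\ne z$.*

*(a) If a continuous model is $\rho$-robust in dimension $3J\ell$, has $\Gamma\ge1$, and halves the distance to $z$ on one member, then $\kappa\le36\sqrt\rho J^3$.*

*(b) If $K\ge3$, $\Gamma\ge3456$ and $\kappa\le\sqrt\rho J^3/3456$, then one continuous model that is $\rho$-robust in all dimensions solves every member exactly.*

*Proof.* See Sec. 7.8 for both corollaries.

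Fix $C\ge3456$ and $\alpha\in[0,2]$, and require $\rho=C^2J^{-\alpha}$. As $\kappa\to\infty$, the least number of steps needed for this family is $\Theta(\kappa^{2/(6-\alpha)})$.

| OOD guarantee $\rho$ | InD steps |
|---|---|
| order $K^{-2}$, as for FISTA | $\Theta(\kappa^{1/2})$ |
| order $K^{-1}$, as for gradient descent | $\Theta(\kappa^{2/5})$ |
| constant | $\Theta(\kappa^{1/3})$ |
| none | $1$ |

Halving the distance and solving exactly have the same order of cost. On this family, robust learning removes the dependence on accuracy, but a polynomial dependence on $\kappa$ remains.

The obstruction is the absence of communication between blocks. The usual safeguard, in the spirit of [11], removes it with a single shared number.

**Proposition 1.** *Let $K\ge2$, $k=\lfloor K/2\rfloor$ and $\varepsilon>0$, and let $\hat x$ be the output of any $k$-step model. Return*
$$x_k^{\rm F}+\min\big\{1,\ (F(x_k^{\rm F})-F(\hat x))_+/\varepsilon\big\}\,(\hat x-x_k^{\rm F}).$$
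*This optimizer is $16/J^2$-robust in all dimensions, and its objective value is at most $F(\hat x)+\varepsilon$.*

*Proof.* By convexity, the value is at most $F(x_k^{\rm F})$, and $k+1\ge J/2$. Either the output is $\hat x$, or $F(x_k^{\rm F})<F(\hat x)+\varepsilon$. ∎

## 6. Conclusion

For coordinate-wise L2O, a worst-case guarantee limits progress on every instance. The allowed gain over FISTA has order $\sqrt\rho K$, and a simple guard attains it. Changing the local features cannot lift this limit, while one global comparison can. This gives a theoretical reason to use global information, as hierarchical learned optimizers do [20].

The constants are not optimized. The results concern deterministic models and do not cover guarantees that hold only in expectation. On instances that couple several blocks, the limit holds but we do not claim that it is always attained. Theorem 2 treats its three variations separately and does not cover their combination.

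# Supplementary Material

## 7. Proofs

We take $L=1$, and hence $T=J^2$, except in Secs. 7.5 and 7.8.

### 7.1. Preliminary and Proof of Lemma 1

We use the interpolation theorem [19, Corollary 1]. Finitely many triples $(x_i,f_i,u_i)$ are the points, values and gradients of a convex function with $1$-Lipschitz gradient if and only if
$$Q_{ij}:=f_j-f_i-\langle u_i,x_j-x_i\rangle-\tfrac12\|u_i-u_j\|^2\ge0\quad\text{for all }i,j.$$
For a virtual trajectory, set $x_*=x^*$ and $u_*=y_*=0$, and write $f_i=h_i+\frac12\|u_i\|^2$. Expanding gives
$$Q_{ij}=c_{ij}-h_i+h_j,\qquad c_{ij}=\langle u_i,y_i-y_j\rangle.$$
For a circulation the terms in $h$ cancel, so
$$\sum\lambda_{ij}Q_{ij}=\sum\lambda_{ij}c_{ij}=\langle M(\lambda),Z\rangle.\tag{9}$$

Suppose all $Q_{ij}\ge0$. Let $\tilde f$ be an interpolant and put $f=\tilde f+\langle g^*,\cdot\rangle$. Then $\nabla f(x_k)=g_k$, so the model reproduces the trajectory on $f$. Since $-g^*\in\partial r(x^*)$, the point $x^*$ minimizes both $\tilde f$ and $r+\langle g^*,\cdot\rangle$. It therefore minimizes $F$, and
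$$F(x_K)-F(x^*)\ge f_K-f_*\ge h_K-h_*=Q_{*K}.\tag{10}$$

For (a), give edge $(i,j)$ the cost $c_{ij}$, but lower the cost of $(*,K)$ from $0$ to $-\Delta$. By (9) and the hypothesis, no cycle has negative cost. Let $h_i$ be the shortest-path cost from $i$ to $*$. Then all $Q_{ij}\ge0$ and $Q_{*K}\ge\Delta$, so (10) applies.

For (b), apply the interpolation inequalities to $f-\langle\nabla f(p),\cdot\rangle$ and use (9). ∎

### 7.2. Proof of Lemma 2

Suppose $M^{(m)}$ is doubly hyperdominant, with row sums $\tau_i$. If $\Lambda_m=0$, then row $m$ and column $m$ have nonpositive entries and nonnegative sums, so both vanish.

If $\Lambda_m>0$, elimination subtracts $M^{(m)}_{im}M^{(m)}_{mj}/\Lambda_m\ge0$ from entry $(i,j)$ for $i,j<m$. Off-diagonal entries thus stay nonpositive. The sum of row $i<m$ becomes $\tau_i-M^{(m)}_{im}\tau_m/\Lambda_m\ge\tau_i$, and columns behave in the same way.

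The bounds on $A_m$ and $B_m$ restate the sign and sum conditions for column $m$ and row $m$. For a strictly positive circulation, the remaining row sums stay positive. All pivots are then positive, which gives continuity. ∎

### 7.3. Proof of Lemma 3

Put $a=\Lambda^{1/2}A\mathbf1$, $b=\Lambda^{1/2}B\mathbf1$ and $\sigma_j=\sum_{m\le j}a_mb_m$, with $\sigma_{-1}=0$.

**Step 1: $b$ controls $a$.** Given $v$, change its entries after $j$ so that $(Av)_m=0$ for $m>j$. This leaves $v^\top M^{(j)}v$ unchanged and makes it equal to $v^\top Mv$. Hence
$$v^\top M^{(j)}v\ge0\quad\text{for all }v.\tag{11}$$
In particular $\sigma_j\ge0$. Taking $v=\mathbf1-t\mathbf e_j$ gives
$$\sigma_{j-1}+(a_j-t\sqrt{\Lambda_j})(b_j-t\sqrt{\Lambda_j})\ge0.$$
Minimizing over $t$ yields $(a_j-b_j)^2\le4\sigma_{j-1}$. This also holds when $\Lambda_j=0$, since then $a_j=b_j=0$. It follows that
$$|a_j|\le|b_j|+2\sqrt{\sigma_{j-1}},\qquad\sigma_j\le\big(\sqrt{\sigma_{j-1}}+|b_j|\big)^2.$$
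By induction,
$$|a_j|\le|b_j|+2\sum_{m<j}|b_m|.\tag{12}$$
Thus $a_j^2\le(4j+1)\|b\|^2$. Since $\sum_{j=0}^K(4j+1)=J(2J-1)$, we obtain $\|a\|^2+\|b\|^2\le2J^2\|b\|^2$.

**Step 2: branches of the InD base.** Let $E=\sum_mE_m$ for this base. The matrix $Z^\circ$ is built from $u_k-q$ and $y_k+q$. Therefore
$$0\le\langle M^{(j)},Z^\circ\rangle=\sum_{m\le j}\langle\gamma_m-a_mq,\ \eta_m+b_mq\rangle.$$
Expanding and using $\sigma_j\ge0$ gives
$$P_j\ge-\|q\|\sum_{m\le j}\big(|b_m|\|\gamma_m\|+|a_m|\|\eta_m\|\big).\tag{13}$$
Here $\|q\|=\delta/J^2$. By Cauchy–Schwarz and Step 1, $P_j\ge-\sqrt2\,\delta\|b\|\sqrt E/J$. Summing (6), the $J$ branches contribute at least
$$\frac E4-\sqrt2\,\delta\|b\|\sqrt E\ \ge\ \frac E8-4\delta^2\|b\|^2.$$

**Step 3: branches of the idle base.** Here $u_k=0$, so every $P_j=0$. The two blocks receive identical inputs and have identical iterates. Their components of $\eta_m$ therefore differ by $2sb_me$, which gives $E_m\ge2s^2b_m^2$. By (6), these branches contribute at least $s^2\|b\|^2/2=4\delta^2\|b\|^2$. Together with Step 2, this shows $\langle M,Z\rangle\ge E/8$.

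**Step 4: $E$ controls the output.** For $v=A^{-1}\mathbf e_m$, triangularity gives $v^\top Mv=\Lambda_m(BA^{-1})_{mm}=\Lambda_m$. Hence $w(A^{-1})_{Km}^2\le2\Lambda_m$, and the same bound holds for $B^{-1}$. On the InD base,
$$x_K-p=u_K+y_K=\sum_m\Big[(A^{-1})_{Km}(Au)_m+(B^{-1})_{Km}(By)_m\Big].\tag{14}$$
Consequently
$$w\|x_K-p\|^2\le2\Big(\sum_m\big(\|\gamma_m\|+\|\eta_m\|\big)\Big)^2\le4JE.$$
Combining this with Step 3 proves the lemma. ∎

### 7.4. Proof of Theorem 1

Let $\Delta=\|x_K-p\|^2/(32J)$. Let $\mathcal P$ be the polytope of circulations of total mass one, and let $\bar\lambda$ be the uniform one. For $0<\varepsilon<1$, put $\mathcal P_\varepsilon=(1-\varepsilon)\mathcal P+\varepsilon\bar\lambda$.

For $\lambda\in\mathcal P_\varepsilon$, let $\hat c(\lambda)$ be the cost vector $(c_{ij})$ of $\mathcal V(M(\lambda))$, with its $(*,K)$ entry lowered by $\Delta$. By (4), Lemma 1(b) and Lemma 2, we may apply Lemma 3 with $w=\lambda_{*K}$. Using (9), it gives
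$$\langle\lambda,\hat c(\lambda)\rangle\ge0.$$

The map $\hat c$ is continuous, by Lemma 2, (5) and continuity of the model. We now use the classical existence argument for variational inequalities [10]. By Brouwer's theorem, the map $\lambda\mapsto\operatorname{proj}_{\mathcal P_\varepsilon}(\lambda-\hat c(\lambda))$ has a fixed point $\lambda^\varepsilon$. The projection inequality gives
$$\langle\lambda,\hat c(\lambda^\varepsilon)\rangle\ge\langle\lambda^\varepsilon,\hat c(\lambda^\varepsilon)\rangle\ge0\qquad\text{for all }\lambda\in\mathcal P_\varepsilon.\tag{15}$$

The vectors in (5) are bounded independently of $\lambda$, because the bases are fixed and the rows of $A$ and $B$ have $\ell_1$ norm at most two. Along a subsequence $\varepsilon\to0$, the gradients of $\mathcal V(M(\lambda^\varepsilon))$ therefore converge. Its $x_0$, $x^*$ and $g^*$ do not depend on $\varepsilon$, and its iterates converge by continuity.

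The limit is a virtual trajectory with $R^2=17J\delta^2$. For any $\lambda\in\mathcal P$, apply (15) to $(1-\varepsilon)\lambda+\varepsilon\bar\lambda$ and pass to the limit. This gives $\langle M(\lambda),Z\rangle\ge\lambda_{*K}\Delta$. Lemma 1(a) now supplies the instance. ∎

### 7.5. Proof of Lemma 4 and Corollary 1

FISTA's parameters satisfy $t_1=1$ and $t_k\ge(k+1)/2$. With $\xi_k=t_kx_k^{\rm F}-(t_k-1)x_{k-1}^{\rm F}$, every point $z$ satisfies
$$\frac{2t_k^2}{L}\big(F(x_k^{\rm F})-F(z)\big)+\|\xi_k-z\|^2\le\|x_0-z\|^2.\tag{16}$$
This is the potential inequality of [3, Lemma 4.1 and proof of Theorem 4.4], whose derivation does not use optimality of $z$. In particular,
$$F(x_k^{\rm F})\le F(z)+\frac{2L\|x_0-z\|^2}{(k+1)^2}=F(z)+\frac{\|x_0-z\|^2}{2\theta T}.\tag{17}$$

Taking $z=x_0+\theta(p-x_0)$ and using convexity gives $F(x_0)-F(x_k^{\rm F})\ge\theta\Phi$. The point $x_k^{\rm F}$ is a convex combination of $\xi_1,\dots,\xi_k$. So (16) gives $\|x_k^{\rm F}-x^*\|\le\|x_0-x^*\|$, which proves the upper bound on the displacement.

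For the lower bound, let $p'$ be the proximal point with parameter $\tau=\theta T$, and let $\delta'=\|p'-x_0\|$. Since $(x_0-p')/\tau\in\partial F(p')$,
$$\frac{\delta'^2-\delta'\|x_k^{\rm F}-x_0\|}{\tau}\le F(x_k^{\rm F})-F(p')\le\frac{\delta'^2}{2\tau}.$$
Hence $\|x_k^{\rm F}-x_0\|\ge\delta'/2$. Monotonicity of $\partial F$ and Cauchy–Schwarz give $(\delta'/\tau-\delta/T)(\delta-\delta')\ge0$. As $\theta<1$, this forces $\delta'\ge\theta\delta$. Lemma 4 follows.

For Corollary 1, apply (2) to the instance of Theorem 1. This gives $\|x_K-p\|^2\le272\rho J^2\delta^2$, and hence (7). Lemma 4 with $k=K$ gives $\delta\le8\|x_K^{\rm F}-x_0\|$, proving the first part of (8).

Finally, $q=(x_0-p)/T\in\partial F(p)$ implies both $\Phi\ge\delta^2/(2T)$ and $F(x_K)\ge F(p)-17\Gamma\delta^2/T$. Thus
$$F(x_0)-F(x_K)\le(2+34\Gamma)\Phi\le8(1+17\Gamma)\big(F(x_0)-F(x_K^{\rm F})\big).\qquad∎$$

### 7.6. Proof of Theorem 2(a) and (b)

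**Lemma 5.** *Let $\mathcal T\subset\mathbb R\times\mathbb R^m$ be closed under addition. Suppose it contains a neighborhood of some $(t_0,0)$, but no point $(t,0)$ with $t>0$. Then there is $\pi$ such that $t+\langle\pi,z\rangle\le0$ for all $(t,z)\in\mathcal T$.*

*Proof.* Suppose $(1,0)=\sum_i\alpha_i\xi_i$ with $\alpha_i>0$ and $\xi_i\in\mathcal T$. For every positive integer $N$, the point $\sum_i\lceil N\alpha_i\rceil\xi_i$ belongs to $\mathcal T$. It equals $(N+t_N,z_N)$, with $t_N$ and $z_N$ bounded. For a fixed large integer $k$, all the points $(t_0,-z_N/k)$ belong to $\mathcal T$. Adding $k$ copies gives $(N+t_N+kt_0,0)\in\mathcal T$, which is impossible for large $N$.

So $(1,0)$ lies outside the convex cone generated by $\mathcal T$. Separation gives $(\pi_0,\pi)\ne0$ with $\pi_0\ge0$ and $\pi_0t+\langle\pi,z\rangle\le0$ on $\mathcal T$. If $\pi_0=0$, the neighborhood forces $\pi=0$. Hence $\pi_0>0$, and we divide by it. ∎

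In both parts we find a matrix $M$ that meets the hypotheses of Lemma 3 with $w=1$, and such that
$$\langle M,Z\rangle\le\rho R^2/2\quad\text{for every virtual trajectory.}\tag{18}$$
Applying (18) to $\mathcal V(M)$ gives (7), and (8) follows as in Sec. 7.5.

**Part (a).** Let $\mathcal T$ consist of the pairs $(t,z)$ for which some virtual trajectory and some $h$ satisfy
$$t\le Q_{*K}-\rho R^2/2,\qquad z_{ij}\le Q_{ij}\quad(i\ne j).$$
Concatenation shows that $\mathcal T$ is closed under addition. By (10), robustness excludes $(t,0)$ with $t>0$. On the instance that witnesses nondegeneracy,
$$Q_{ij}=\tfrac12(x_i-x_j)^\top(H-H^2)(x_i-x_j)>0,$$
which provides the required neighborhood.

Take $\pi$ from Lemma 5. It is nonnegative, since the entries of $z$ can be decreased without bound. Let $\lambda$ be $\pi$ with its $(*,K)$ entry increased by one. Then $\sum\lambda_{ij}Q_{ij}\le\rho R^2/2$ for all $h$. The coefficients of $h$ must vanish, so $\lambda$ is a circulation, with $\lambda_{*K}\ge1$. Now (9) gives (18) for $M=M(\lambda)$. The hypotheses of Lemma 3 follow from (4) and Lemmas 1(b) and 2.

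**Part (b).** Let $\mathcal T$ consist of the pairs $(t,Z-G)$, where $Z$ and $R$ come from a virtual trajectory, $G$ is symmetric positive definite, and $t\le(Z_{KK}-\rho R^2)/2$. This set is closed under addition.

*No point $(t,0)$ has $t>0$.* For such a point, $Z=U^\top Y$ is symmetric positive definite, where $U$ and $Y$ have columns $u_k$ and $y_k$. The matrix
$$H'=(I+YZ^{-1}Y^\top)^{-1}$$
satisfies $0\prec H'\preceq I$ and $H'(U+Y)=U$. The trajectory is therefore a true run for
$$f(x)=\tfrac12(x-x^*)^\top H'(x-x^*)+\langle g^*,x\rangle.$$
Since $H'\succ0$, this defines a LASSO instance, and $x^*$ is its minimizer. The error is at least $\frac12\langle u_K,u_K+y_K\rangle\ge Z_{KK}/2>\rho R^2/2$, a contradiction.

*There is a neighborhood.* On the instance that witnesses nondegeneracy, $Z=X^\top(H-H^2)X\succ0$, where $X$ has columns $x_k-x^*$. Given a small matrix $W$, keep $x_0$, $x^*$ and $g^*$, and successively set $u_j=H(x_j-x^*)+\zeta_j$. Here $\zeta_j$ is the least-norm vector for which
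$$\langle u_j,x_i-x^*\rangle-\langle u_i,x_j-x^*\rangle=W_{ji}-W_{ij}\qquad(i<j).$$
At $W=0$ this is the true run. By linear independence and continuity of the model, it is well defined and continuous near $W=0$. The left side equals $Z_{ji}-Z_{ij}$, so $G=Z-W$ is symmetric, and it is positive definite for small $W$. Hence $(t,W)\in\mathcal T$ for all small $W$ and all $t$ below a fixed constant.

Lemma 5 now gives a matrix $\pi$. Scaling $G$ up shows that $v^\top\pi v\ge0$ for all $v$. Letting $G\to0$ gives (18) for $M=\pi+\frac12\mathbf e_K\mathbf e_K^\top$, and $v^\top Mv\ge v_K^2/2$.

*The matrix $M$ is factorable.* Suppose the indices above $m$ have been eliminated. Choosing the later gradients so that $(Au)_j=0$ for $j>m$ shows that $M^{(m)}$ also satisfies (18). The argument for (11) shows that its symmetric part is positive semidefinite, so $\Lambda_m\ge0$.

If $\Lambda_m=0$, then $M^{(m)}_{im}=-M^{(m)}_{mi}$ for all $i$. Adding a vector $\zeta$ to $g_m$ then changes $\langle M^{(m)},Z\rangle$ by
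$$\Big\langle\zeta,\ \sum_{i<m}M^{(m)}_{mi}(x_i-x^*)\Big\rangle$$
and leaves $R$ unchanged. By (18), the sum must vanish. Nondegeneracy forces row $m$, and hence column $m$, to be zero. The elimination can therefore continue.

Finally, on a LASSO instance with Hessian $H$, we have $Z^\circ=X^\top(H-H^2)X$, where $X$ now has columns $x_k-p$. This matrix is symmetric positive semidefinite. So (11) gives $\langle M^{(j)},Z^\circ\rangle\ge0$, and Lemma 3 applies. ∎

### 7.7. Proof of Theorem 2(c)

Fix the model selected on the direct sum. It suffices to prove the bound for one copy, whose data we denote by $x_0,g_0,p,\delta$. We repeat the proof of Theorem 1 with $3K$ parts that all have start $x_0$ and first gradient $g_0$. The optimizer then selects the same model on the resulting OOD problem.

We use only branches $1,\dots,K$. Write $E_+=\sum_{m\ge1}E_m$ for the InD base, and $b_+^2=\sum_{m\ge1}b_m^2$. Note that $a_0=b_0=\sqrt{\Lambda_0}$.

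Since $\nu=0$, we have $g^*=0$ and $q=\nabla f(p)$. The maps $\nabla f$ and $I-\nabla f$ are nonexpansive, so $\|u_0\|,\|y_0\|\le2\delta$ on the InD base, where $u_0=g_0$. Monotonicity gives $\|g_0\|\ge\|q\|=\delta/J^2$. From (12),
$$\sum_{m\ge1}(a_m^2+b_m^2)\le8J\Lambda_0+4J^2b_+^2.$$
Separate the term $m=0$ in (13). By (6), the $K$ branches of the InD base contribute at least
$$\frac{E_+}4-\frac{4\delta^2\Lambda_0}J-\delta\sqrt{\Big(\frac{8\Lambda_0}J+4b_+^2\Big)E_+}\ \ge\ \frac{E_+}8-\frac{20\delta^2\Lambda_0}J-8\delta^2b_+^2.$$

Replace the idle base by the following trajectory in $\mathbb R^{2n}$. It has start $(x_0,x_0)$ and first gradient $(g_0,g_0)$, and its later gradients are determined by $(Au)_m=0$. Let $e$ be a unit vector with $\langle e,g_0\rangle=\|g_0\|$, and take
$$x^*=(x_0-g_0-16\delta e,\ \ x_0-g_0-24\delta e).$$
This base has $R^2\le(18^2+26^2)\delta^2=1000\delta^2$. For every $j\ge0$, it has
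$$P_j=40\Lambda_0\delta\|g_0\|\ge40\Lambda_0\delta^2/J^2.$$
Its two halves have equal iterates, so $E_m\ge32\delta^2b_m^2$. Since $2K\ge J$, its $K$ branches contribute at least $20\delta^2\Lambda_0/J+8\delta^2b_+^2$.

The concatenation thus has dimension $3Kn$, with $R^2\le1001K\delta^2$ and $\langle M,Z\rangle\ge E_+/8$.

By Lemma 2 and forward substitution, the first columns of $A^{-1}$ and $B^{-1}$ have entries in $[0,1]$. The term $m=0$ in (14) therefore has norm at most $4\delta$. Step 4 of Sec. 7.3 now gives
$$w\big(\|x_K-p\|-4\delta\big)_+^2\le4JE_+.$$

The new base and its branches depend continuously on strictly positive $\lambda$. They are uniformly bounded, by Lemma 2 and continuity of the model. So Sec. 7.4 applies with $\Delta=(\|x_K-p\|-4\delta)_+^2/(32J)$. Robustness gives
$$\big(\|x_K-p\|-4\delta\big)_+^2\le16016\,\Gamma^2\delta^2\le(127\,\Gamma\delta)^2.\qquad∎$$

### 7.8. Proof of Theorem 3 and Corollaries 2 and 3

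**Theorem 3.** Let $R=\|x_0-x^*\|$. Summing the squared block radii and using Lemma 4 gives
$$\|\tilde x-x_0\|\le\beta\|x_k^{\rm F}-x_0\|\le2\beta R.$$
Since $\Gamma\ge12$, we get $\|\tilde x-x^*\|\le(1+2\beta)R\le\Gamma R/6$. Apply (17) to the last phase, with $z=x^*$ and $k+1\ge J/3$:
$$F(x_K)-F(x^*)\le\frac{18L}{J^2}\cdot\frac{\Gamma^2R^2}{36}=\frac{\rho LR^2}2.$$
Taking $z=\tilde x$ instead gives $F(x_K)\le F(\tilde x)$.

If $F$ separates over blocks, both FISTA and the proximal step act on each block separately. Lemma 4 with $\theta\ge1/36$ gives a radius of at least $\beta\|(p-x_0)^{[i]}\|/72$, as claimed. ∎

**Corollary 2.** By (7), $\|x_K-x_0\|\le18\Gamma\delta$, which is the lower bound. For the upper bound, let the given model propose a minimizer of $F$ on the ball of radius $\Gamma\delta/1728$ around $x_0$. By Theorem 3, the projection keeps this point, and the final value is no larger.

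For a direct sum, apply both arguments to each block. When the starting points are distinct, one continuous map sends each of them to its proposal. ∎

**Corollary 3.** Each block satisfies
$$\|(p-x_0)^{[i]}\|=\frac{J^2}{\kappa+J^2}\|(z-x_0)^{[i]}\|.$$
For (a), apply (7) to each block and sum the squares:
$$\tfrac12\|z-x_0\|\le\|x_K-x_0\|\le\frac{18\Gamma J^2}{\kappa}\|z-x_0\|.$$
Thus $\kappa\le36\Gamma J^2=36\sqrt\rho J^3$.

For (b), use the proposal $\hat x=x_0-(\kappa/L)g_0=z$. The assumptions give $\kappa+J^2\le\Gamma J^2/1728$. By Theorem 3, the projection leaves every block unchanged and $F(x_K)\le F(z)$. Hence $x_K=z$. ∎
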